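\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\xb}{\bar x}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Minimax limits of one-pass private federated classification in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A renewable classifier reads each batch of a stream once and aims to reproduce the fit to the pooled data. We determine, up to logarithmic factors, how accurately this can be done when the batches are arbitrarily heterogeneous and each leaves behind only an $(\epsilon,\delta)$-differentially private message. We consider ridge-penalized linear classifiers with bounded covariates in fixed dimension $p$, and $N=nB$ records in $B$ batches. For generalized distance-weighted discrimination (DWD), the minimax distance to the pooled estimator is $1/(n\epsilon\sqrt B)$ if $p\le3$, and
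\[
\min\big\{(Bn^2\epsilon^2)^{-2/(p+1)},\ (n\epsilon)^{-1/2}(N\epsilon)^{-3/(2p)}\big\}
\]
if $p>3$. We obtain the corresponding rate for a class of margin losses with one kink, including the hinge loss. For fixed $\epsilon$ and $p>3$, the critical number of batches for matching the pooled estimator to first order is $N^{3/p}$ for DWD and $N^{1/p}$ for the support vector machine. With polynomially more batches, one small change in the label distribution rules out uniform root-$N$ consistency. The results assume $1/n\le\epsilon\le1$ and an inverse-polynomial $\delta\le N^{-2}$. The lower bounds also assume a sufficiently small fixed penalty and $B\ge\log^6N$.
\end{abstract}

\noindent{\it Keywords:} Streaming data; Distance-weighted discrimination; Differential privacy; Concept drift; Minimax rate.

\section{Introduction}

In federated learning, many clients train one model without pooling their records \citep{mcmahan}. When the records arrive as a stream, old batches are often unavailable, because a device has left the system or its data have been deleted. Renewable estimation \citep{luo} replaces each batch by a summary, with the goal of losing nothing, to first order, against the pooled estimator. \citet{guo} brought this idea to private federated classification. They combine generalized distance-weighted discrimination (DWD) \citep{marron,wangzou} with gradient and Hessian summaries and with differential privacy \citep{dwork}. Their motivation includes heterogeneous clients and concept drift, but their asymptotic analysis expands around a parameter common to all batches. This leaves a basic question open. Can any private one-pass method reproduce the pooled classifier when the batches differ?

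The existing theory of private federated learning does not answer it. For example, \citet{lowy} obtained optimal rates for convex losses without a trusted server, and \citet{auddy} obtained nearly matching bounds for private federated M-estimation. These guarantees use identically distributed clients or repeated access to the same clients. \citet{smith}, \citet{wangetal}, \citet{dagan} and \citet{edmonds} studied non-interactive local privacy, where each user holds one record and receives no feedback. An online protocol does have feedback, and it can process the records of a batch jointly and nonlinearly, so their lower bounds do not apply to it.

The closest work on the geometry of the problem is that of \citet{mn}. They found the optimal error of private halfspace counting with a single trusted curator, by means of discrepancy theory. Without privacy, \citet{andoni} and \citet{llw} showed that sketching the objective of the support vector machine (SVM) requires memory polynomial in the inverse error. None of these results says how the errors of many private summaries combine.

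This paper finds the minimax rate, up to logarithmic factors, jointly in the number of batches, the batch size and the privacy budget. Throughout, the dimension and the ridge penalty are fixed, the covariates are bounded, $1/n\le\epsilon\le1$, and $\delta\le N^{-2}$ is inverse-polynomial. The contributions are as follows.
\begin{itemize}
\item We construct a private one-pass protocol that approximates the pooled classifier on every data stream (Theorem \ref{th:up}). Its error depends on an integer $s$, the order of the kink in the loss. The SVM has $s=0$ and DWD has $s=1$.
\item We prove a matching lower bound for all private one-pass protocols, with unrestricted feedback, communication and computation (Theorem \ref{th:low}). It requires a sufficiently small penalty and at least $\log^6N$ batches. The privacy error is parametric when $p\le2s+1$. In higher dimensions it has two slower regimes.
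\item For fixed $\epsilon$ and $B\asymp N^\gamma$ batches, $0<\gamma<1$, the protocol is first-order equivalent to the pooled estimator if $\gamma<(2s+1)/p$. If $\gamma>(2s+1)/p$ and the penalty is small, no protocol is uniformly root-$N$ consistent. This holds even with uniform covariates and one small change in the label distribution at a known time (Corollary \ref{cor}).
\end{itemize}
With six covariates, for instance, the critical number of batches is $N^{1/2}$ for DWD and $N^{1/6}$ for the SVM. This gives a statistical reason to prefer DWD to the SVM in private online learning.

\section{Preliminary and problem setup}

\subsection{Distance-weighted discrimination and related losses}

A record is $z=(x,y)$, with $x$ in the unit ball $\mathcal X\subset\R^p$ and $y\in\{-1,1\}$. Write $\xb=(1,x^T)^T$ and $Pf=\int f\,dP$. For a loss $V$ and a penalty $\lambda>0$, let
\[
L_P(\theta)=P\,V(y\xb^T\theta)+\frac\lambda2\|\theta\|^2,\qquad
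\theta(P)=\arg\min_{\theta\in\R^{p+1}}L_P(\theta).
\]
The intercept is penalized so that $\theta(P)$ exists for every $P$.

\begin{condition}\label{c1}
The loss $V:\R\to[0,\infty)$ is convex and nonincreasing, with $V'(0)<0$. There are $u_0>0$ and an integer $s\ge0$ such that $V$ is $C^s$ on $\R$, is $C^{s+2}$ on each of $(-\infty,u_0]$ and $[u_0,\infty)$, and $V^{(s+1)}$ has a jump $\Delta\ne0$ at $u_0$.
\end{condition}

The generalized DWD loss with exponent $q>0$ equals $1-u$ for $u\le u_0=q/(q+1)$ and $q^q(q+1)^{-q-1}u^{-q}$ for $u>u_0$. It satisfies Condition \ref{c1} with $s=1$ and $\Delta=(q+1)^2/q$. The squared hinge loss also has $s=1$, and the hinge loss has $s=0$. We take $V'$ to be the left derivative, set $u_+^0=\ind\{u>0\}$, and write
\[
g_\theta(z)=y\xb\,V'(y\xb^T\theta)
\]
for the score.

\subsection{Notation and problem setup}

The data $D=(D_1,\dots,D_B)$ consist of $B$ batches of $n$ records, and $N=nB\ge3$. Let $P_b$ and $P_D$ be the empirical distributions of $D_b$ and $D$. The target is the pooled estimator $\hat\theta=\theta(P_D)$. No relation between the batches is assumed.

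\begin{definition}\label{def}
A \emph{private one-pass protocol} starts from a public random seed $Z_0$. For $b=1,\dots,B$ it draws a message $Z_b$ from a kernel $Q_b(\cdot\mid D_b,Z_{<b})$. For every history $Z_{<b}$, every event $O$, and all $D_b,D_b'$ that differ in one record,
\[
Q_b(O\mid D_b,Z_{<b})\le e^\epsilon Q_b(O\mid D_b',Z_{<b})+\delta .
\]
The output $\tilde\theta$ is a function of $(Z_0,\dots,Z_B)$.
\end{definition}

With an untrusted server, a batch is the data of one client at one time. A batch may also be the union of all clients' data at one time, provided the server retains only a private message about it. Algorithm 2 of \citet{guo} retains exact Hessians on a trusted server and is therefore outside this model. Some restriction on what is retained is necessary, since otherwise the server could store the stream.

\begin{condition}\label{c2}
We have $1/n\le\epsilon\le1$ and $N^{-A}\le\delta\le N^{-2}$ for a fixed $A\ge2$.
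\end{condition}

Constants $c,C>0$ may depend on $V,p,\lambda,A$ and may change between lines. The notation $\tO$ hides such constants and powers of $\log N$. Put
\[
m=\lceil n\epsilon\rceil,\qquad \nu=\frac1{m\sqrt B}.
\]
Up to logarithms, $\nu$ is the noise level of a single mean that is released privately by each batch and then averaged. Our rate is
\begin{equation}\label{rate}
r=\begin{cases}
\nu,&p\le2s+1,\\[1mm]
\min\Big\{(Bm^2)^{-\frac{s+1}{p+1}},\ m^{-\frac12}(Bm)^{-\frac{2s+1}{2p}}\Big\},&p>2s+1.
\end{cases}
\end{equation}
The first term of the minimum applies when $B\ge m^{p-1}$, and the second when $B\le m^{p-1}$.

The rate corresponds to a resolution $h_*\in[1/N,1]$. If $p\le2s+1$, let $h_*=\nu$. Otherwise let $h_*$ solve $Bm^2h^p\min(h,1/m)=1$. Substitution gives
\begin{equation}\label{balance}
\nu\max\{1,h_*^{\,s-(p-1)/2}\}=r,\qquad
h_*^{\,s+1}\min\{1,(mh_*)^{-1/2}\}\le r,
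\end{equation}
with equality in the second relation when $p>2s+1$. In particular $r\ge\nu\ge1/N$.

\section{Private online federated learning under arbitrary drift}\label{sec:up}

When a batch is read, the final value of $\hat\theta$ is unknown. Its message must therefore describe the score at all parameter values. We first reduce this task to finitely many queries.

Round each coordinate of $x$ toward zero to a multiple of $N^{-2}$, and call the resulting record space $\mathcal Z_N$. In this section, $P_b$ and $P_D$ refer to the rounded data. For $w\in\R^{p+1}$ define
\[
\chi_w(x)=\ind\{\xb^Tw>0\},\quad
a(z)=\big(\ind\{y=1\}\xb,\ \ind\{y=-1\}\xb\big),\quad
f_w(z)=a(z)(\xb^Tw)^s\chi_w(x).
\]
Let $\mathbb S=\{w:\|w\|_\infty=1\}$. Divide $\mathbb S$ according to a grid of side $1/N$ and the signs of $\xb^Tw$ for all rounded $x$. Let $W$ contain one point of each nonempty piece. Since $k$ hyperplanes produce $O(k^{p+1})$ sign patterns, $|W|\le N^C$. For every $w\in\mathbb S$, some $w'\in W$ satisfies
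\begin{equation}\label{net}
\max_{z\in\mathcal Z_N}\|f_w(z)-f_{w'}(z)\|\le C/N .
\end{equation}

We say that $x$ \emph{splits} a subset of $\mathbb S$ if $w\mapsto\chi_w(x)$ is not constant on it. The next lemma is a weighted form of a construction of \citet{mat92,mat96}.

\begin{lemma}\label{lem:part}
Let $W\subset\mathbb S$ be any finite set, $\pi$ a probability vector on $W$, $1/h$ a positive integer and $\ell=\log(e|W|)$. Then $W$ has a partition such that
\begin{itemize}
\item[(a)] there are at most $C\ell^2h^{-p}$ cells, each of diameter at most $Ch$;
\item[(b)] every cell with two or more points has $\pi$-mass at most $Ch^p$;
\item[(c)] every $x$ splits at most $C\ell^2h^{1-p}$ cells.
\end{itemize}
\end{lemma}

Fix $h=2^{-J}\in(h_*/2,h_*]$. Given weights $\pi$ on $W$, we build a tree. Apply Lemma \ref{lem:part} to $(W,\pi,h)$. Call the resulting cells \emph{leaves}, and let $W_J$ contain one point of each leaf. For $j=J-1,\dots,0$, apply the lemma to $W_{j+1}$ with uniform weights and scale $2^{-j}$. Choose one point of each cell as the parent of the points of that cell, and let $W_j$ be the set of parents. Every $w\in W$ then has ancestors $w_j\in W_j$ with $\|w-w_j\|\le C2^{-j}$.

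For $u\in W_j$, put $d_{j,u}=\chi_u-\chi_{\mathrm{parent}(u)}$ if $j\ge1$, and $d_{0,u}=\chi_u$. Define the features
\[
\Phi_{j,u}(z)=d_{j,u}(x)\;a(z)\otimes(2^j\xb^Tu,\ \xb)^{\otimes s},\qquad
\Phi_j=(\Phi_{j,u})_{u\in W_j}.
\]
Let $R_{j,w}$ be the linear map that selects the block $u=w_j$ and contracts it with $(1,2^j(w-w_j))^{\otimes s}$. Its norm is at most $C$. The $d_{j,w_j}$ sum to $\chi_{w_J}$, so
\begin{equation}\label{coarse}
\bar f_w(z):=a(z)(\xb^Tw)^s\chi_{w_J}(x)=\sum_{j=0}^J2^{-js}R_{j,w}\Phi_j(z).
\end{equation}
Let $I(z)$ be the vector, indexed by leaves, of the indicators that $x$ splits each leaf. Write $I_w(z)$ for its entry at the leaf containing $w$. If $\chi_w(x)\ne\chi_{w_J}(x)$, then $|\xb^Tw|\le Ch$. Hence
\begin{equation}\label{resid}
\|f_w(z)-\bar f_w(z)\|\le Ch^sI_w(z).
\end{equation}

The coarse part \eqref{coarse} will be released with centered noise, which averages out over the batches. The residual will be estimated from synthetic data, using the following result.

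\begin{lemma}[{\citealp[Theorem 3.1]{prem}}]\label{lem:prem}
Let $\mathcal F$ be a family of $\{0,1\}$-valued functions on a finite set $\mathcal Z$. Let $\epsilon\in(0,1]$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,1/2)$. There is an $(\epsilon,\delta)$-differentially private algorithm that maps $n$ records with empirical distribution $P$ to a nonnegative measure $\hat P$. With probability at least $1-\beta$, for all $f\in\mathcal F$,
\[
|\hat Pf-Pf|\le\zeta Pf+\frac{\operatorname{polylog}(n,|\mathcal Z|,|\mathcal F|,1/\delta,1/\beta,1/\zeta,1/\epsilon)}{\zeta n\epsilon}.
\]
\end{lemma}

We take $\mathcal Z=\mathcal Z_N$ and let $\mathcal F$ consist of the functions
\[
\ind\big\{\pm a_i(z)(\xb^Tw)^s(\chi_w-\chi_{w'})(x)>t\big\},\qquad w,w'\in W,\quad 1\le i\le2p+2,\quad t\ge0 .
\]
At most $N^C$ of them are distinct. Set
\[
T=\frac1h,\qquad
\sigma_j=\frac{C_0\ell^2\sqrt{T(J+2)\log(2/\delta)}}{n\epsilon}\,2^{j(p-1)/2},\qquad
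\mu=\min\Big\{1,\frac1{\sigma_J\sqrt{BT}}\Big\},
\]
where $C_0$ is a sufficiently large constant.

\begin{center}
\begin{tabular}{@{}r p{0.9\textwidth}@{}}
\toprule
\multicolumn{2}{@{}l}{{\bf Algorithm 1:} Private one-pass classification}\\
\midrule
1.& Initialize $\pi_1$ to be uniform on $W$. For $b=1,\dots,B$, read and round $D_b$, perform Steps 2 and 3, and discard $D_b$.\\
2.& If $mh>4$, release $\hat P_b$ from Lemma \ref{lem:prem} with privacy $(\epsilon/2,\delta/2)$, $\beta=N^{-3}$ and $\zeta=(mh)^{-1/2}$. Otherwise set $\hat P_b=0$ and $\zeta=1$.\\
3.& For rounds $k=(b-1)T+1,\dots,bT$, writing $b(k)=b$:\\
& (i) build the tree for $\pi_k$, with features $\Phi^k_j,I^k$ and coarse parts $\bar f^k_w$;\\
& (ii) release $\hat\Phi^k_j=P_b\Phi^k_j+\mathcal N(0,\sigma_j^2\mathrm{Id})$ for $0\le j\le J$, and $\hat I^k=P_bI^k+\mathcal N(0,\sigma_J^2\mathrm{Id})$, with independent noises;\\
& (iii) set $\pi_{k+1}(w)\propto\pi_k(w)\exp(\mu\hat I^k_w)$.\\
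4.& After the last batch, compute for each $w\in W$
\[\hat F(w)=\frac1{BT}\sum_{k=1}^{BT}\Big\{\sum_{j=0}^J2^{-js}R^k_{j,w}\hat\Phi^k_j+\hat P_{b(k)}(f_w-\bar f^k_w)\Big\}.\]\\
5.& Find a probability measure $\tilde P$ on $\mathcal Z_N$ that minimizes $\max_{w\in W}\|\tilde Pf_w-\hat F(w)\|_\infty$. Output $\tilde\theta=\theta(\tilde P)$ and the classifier $\operatorname{sign}(\xb^T\tilde\theta)$.\\
\bottomrule
\end{tabular}
\end{center}

The holder of $D_b$ can run all its rounds locally and send the releases as one message. The following theorem gives the privacy and accuracy of the procedure.

\begin{theorem}\label{th:up}
Assume Conditions \ref{c1} and \ref{c2}, and fix $p\ge1$ and $\lambda>0$. Algorithm 1 is a private one-pass protocol, and
\[
\sup_D\E\|\tilde\theta-\hat\theta\|\le Cr\log^CN .
\]
For every $D$, the same bound on $\|\tilde\theta-\hat\theta\|$ holds with probability at least $1-1/N$.
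\end{theorem}

\begin{remark}
A fixed partition would not give this bound on the residuals, since all the records might split the leaf that matters in the end. Lemma \ref{lem:part} controls the frequency of splitting only on average under $\pi_k$. Step 3(iii) is an exponential-weights update with noisy feedback, as in \citet{auer}. It turns that average bound into a bound for every $w$, whatever the order of the batches.
\end{remark}

\begin{remark}
The measure $\tilde P$ depends on the loss only through $s$. The DWD exponent $q$ and the penalty $\lambda$ can therefore be chosen after the stream has ended, at no further privacy cost.
\end{remark}

\section{Limits of private online federated learning}

The error of the synthetic data in Algorithm 1 is treated as a bias that does not average out. To show that this cost is unavoidable, we must control messages that depend nonlinearly on a whole batch. The next lemma extends the information contraction of \citet{duchi} from one record to $m$ records. It allows alternatives that change many records of a batch, where group privacy alone is of no use.

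\begin{lemma}\label{lem:info}
Let $P$ be a probability measure, $v$ a random index and $\Lambda\ge4$. Let $dP_v=(1+\varphi_v)\,dP$, where
\[
P\varphi_v=0,\qquad\|\varphi_v\|_\infty\le\Lambda^{-1},\qquad mP\varphi_v^2\le\Lambda^{-2}.
\]
Suppose that $\E_v\{P(\varphi_vf)\}^2\le\kappa Pf^2$ for all $f\in L^2(P)$. Then every $(2,\delta')$-differentially private kernel $Q$ on $m$ records satisfies
\[
\E_v\,\KL\big(QP^{\otimes m}\,\|\,QP_v^{\otimes m}\big)\le Cm^2(\kappa+\delta'+2^{-\Lambda}),
\]
where $C$ is an absolute constant.
\end{lemma}

For $\tau\in(0,1)$, let $\mathcal S_\tau$ be the following class of random streams. The records are independent, and every $x$ is uniform on $\mathcal X$. The function $x\mapsto\Pr(y=1\mid x)$ changes once, after batch $\lfloor B/2\rfloor$, by at most $\tau$ in supremum norm.

\begin{theorem}\label{th:low}
Assume Conditions \ref{c1} and \ref{c2}, and fix $p\ge1$. There is $\lambda_0=\lambda_0(V,p)>0$ such that, for each fixed $\lambda\in(0,\lambda_0]$, there are $c,N_0>0$ with the following property. If $N\ge N_0$ and $B\ge\log^6N$, every private one-pass protocol satisfies
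\[
\sup_D\E\|\tilde\theta-\hat\theta\|\ge\frac{c\,r}{\log N}.
\]
If $p>2s+1$ and $\epsilon=1$, the supremum may instead be taken over $\mathcal S_\tau$ for any fixed $\tau$. In that case the expectation includes the data, and $c,N_0$ also depend on $\tau$.
\end{theorem}

Theorems \ref{th:up} and \ref{th:low} identify \eqref{rate} as the minimax rate, up to logarithmic factors. They also locate the point at which renewable inference ceases to be possible. For a random stream, let $\theta^*=\theta(\E P_D)$.

\begin{corollary}\label{cor}
Assume Conditions \ref{c1} and \ref{c2}. Fix $p$, $\lambda$ and $\epsilon$, and let $N\to\infty$ with $B\asymp N^\gamma$, where $0<\gamma<1$.
\begin{itemize}
\item[(i)] If $\gamma<(2s+1)/p$, Algorithm 1 satisfies $\sqrt N\sup_D\E\|\tilde\theta-\hat\theta\|\to0$. In particular, $\sqrt N(\tilde\theta-\theta^*)$ inherits any limiting distribution of $\sqrt N(\hat\theta-\theta^*)$.
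\item[(ii)] If $\gamma>(2s+1)/p$ and $\lambda\le\lambda_0$, then $\sqrt N\sup_{\mathcal S_\tau}\E\|\tilde\theta-\theta^*\|\to\infty$ for every fixed $\tau$ and every sequence of private one-pass protocols.
\end{itemize}
\end{corollary}

\begin{remark}
The failure in (ii) comes from combining privacy, a single pass and drift. Without privacy, a batch can send its records. For DWD the objective is smooth and strongly convex, so $O(\log N)$ steps of noisy gradient descent suffice. If each step may revisit all the batches, the distance to $\hat\theta$ is $\tO(\nu)$. If the records are independent and identically distributed, each step can use fresh batches, and one pass estimates $\theta^*$ within $\tO(N^{-1/2}+\nu)$. Neither exponent depends on $p$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{th:low} hides a perturbation of the labels in a thin slab during the first half of the stream. The second half moves the kink of the pooled classifier onto that slab. Hiding a signal among many candidates follows \citet{shamir}, and appending records to probe a stored summary follows \citet{andoni}. The near-orthogonality of the slabs is the Plancherel calculation of ridgelet analysis \citep{candes}.
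\end{remark}

\section{Conclusion}

Under the conditions of Theorems \ref{th:up} and \ref{th:low}, the best worst-case accuracy of a private one-pass classifier is \eqref{rate}, up to logarithms. The kink in the DWD loss, which \citet{guo} smooth for computational reasons, sets a statistical limit on drifting streams. For $p\le3$ the privacy error is parametric. For $p>3$ and fixed $\epsilon$, the critical number of batches is $N^{3/p}$.

Algorithm 1 is intended to establish the rate. Its messages and storage are polynomial in $N$, with a degree that grows with $p$, and we make no claim of practical efficiency. The exact logarithmic factors, pure differential privacy and growing dimension are not covered. The label distributions in the lower bound are not uniformly smooth, so smoothness assumptions may permit faster rates.

\section*{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{lem:part}]
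We use the partition theorem of \citet{mat92}. Let $G\subset\R^p$ be finite and $2\le k<|G|$. Then $G$ has a partition into classes of size in $[k,2k)$, each contained in a relatively open simplex, possibly of lower dimension, such that every hyperplane crosses $O((|G|/k)^{1-1/p})$ of the simplices. To cross a simplex means to meet it without containing it. For $p=1$, the convex hulls of consecutive blocks serve the same purpose.

Put $K=h^{-p}$. Divide $W$ into $O(\ell)$ groups. Each group lies in one facet of $\mathbb S$, and its weights either are within a factor two of one another or are all at most $1/|W|$. In both cases, a point of a group $G$ has weight at most $2/|G|$. Identify the facet with $[-1,1]^p$.

Let $G'\subset G$ be the set of points not yet assigned to a cell. If $|G'|<4K$, make them singletons. Otherwise apply the theorem to $G'$ with $k=\lfloor|G'|/(2K)\rfloor$. This gives between $K$ and $4K$ classes, each of mass at most $2/K$. If $x$ splits a class, the hyperplane $\xb^Tw=0$ crosses its simplex. Thus $x$ splits $O(h^{1-p})$ classes.

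The $O(1/h)$ axis-parallel hyperplanes with spacing $h$ make $O(K)$ crossings in total. A class whose extent along some axis exceeds $(t+1)h$ accounts for at least $t$ of them. For a large constant $t$, at least half of the classes therefore have diameter $O(h)$. Keep these classes as cells. They contain at least a quarter of $G'$, so repeating the step exhausts $G$ in $O(\ell)$ rounds. Summing over the rounds and the groups gives (a)--(c).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:up}]
\emph{Step 1: privacy.} If $j\ge1$ and $d_{j,u}(x)\ne0$, then $\xb^Tw$ vanishes somewhere on the segment from $u$ to its parent. Hence $|\xb^Tu|\le C2^{-j}$, and $\|\Phi_{j,u}(z)\|\le C$ for all $j$ and $u$.

For $j\ge1$, a point $x$ splits at most $C\ell^22^{j(p-1)}$ cells of the partition of $W_j$. By Lemma \ref{lem:part}(a,b), each of these has at most $C2^{-jp}|W_j|\le C\ell^2$ points. Also $|W_0|\le C\ell^2$. Therefore, for every tree and every record,
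\[
\|\Phi_j(z)\|\le C\ell^22^{j(p-1)/2},\qquad\|I(z)\|\le C\ell\,2^{J(p-1)/2}.
\]
Each tree is a function of earlier releases. By \citet{bun}, an adaptive sequence of Gaussian mechanisms with sensitivities $\Delta_i$ and standard deviations $\varsigma_i$ is $(\rho+2\sqrt{\rho\log(2/\delta)},\delta/2)$-private, where $\rho=\sum_i\Delta_i^2/(2\varsigma_i^2)$. One batch makes $T(J+2)$ such releases, with $\rho\le CC_0^{-2}\epsilon^2/\log(2/\delta)$. Step 3 of the algorithm is thus $(\epsilon/2,\delta/2)$-private for large $C_0$. Composition with Step 2 gives Definition \ref{def}.

Now fix the rounded data. All the events below can be arranged to hold together with probability at least $1-1/N$.

\emph{Step 2: Gaussian noise.} Fix $w$. Given the past, each coordinate of the noise in $\sum_j2^{-js}R^k_{j,w}\hat\Phi^k_j$ is centered Gaussian with variance at most $C\sum_j2^{-2js}\sigma_j^2$. Moreover, $\sigma_j/\sqrt{BT}=\tO(\nu2^{j(p-1)/2})$. Apply the sub-Gaussian martingale bound and a union bound over $W$. The total Gaussian noise in $\hat F(w)$ is, uniformly in $w$,
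\begin{equation}\label{noise}
\tO\big(\nu\max\{1,h^{s-(p-1)/2}\}\big).
\end{equation}

\emph{Step 3: frequency of splitting.} Let $e_k(w)=P_{b(k)}I^k_w\in[0,1]$. Singletons are never split, so Lemma \ref{lem:part}(b,c) gives
\[
\sum_w\pi_k(w)e_k(w)\le C\ell^2h .
\]
Put $S_k=\sum_w\exp(\mu\sum_{i\le k}\hat I^i_w)$, so that $S_0=|W|$. Since $e^u\le1+2u$ on $[0,1]$ and $\mu\le1$,
\[
\E(S_k\mid\text{past})=S_{k-1}e^{\mu^2\sigma_J^2/2}\sum_w\pi_k(w)e^{\mu e_k(w)}
\le S_{k-1}\exp(\mu^2\sigma_J^2/2+C\mu\ell^2h).
\]
Markov's inequality for $S_{BT}$ yields
\[
\max_w\frac1{BT}\sum_k\hat I^k_w\le C\ell^2h+\frac{\mu\sigma_J^2}2+\frac{C\log N}{\mu BT}.
\]
The average of $\hat I^k_w-e_k(w)$ is $\tO(\sigma_J/\sqrt{BT})$ uniformly in $w$, as in Step 2. Using the value of $\mu$ and $1/(BT)\le h$, we obtain
\begin{equation}\label{split}
\max_w\frac1{BT}\sum_ke_k(w)=\tO\big(h+\nu h^{-(p-1)/2}\big).
\end{equation}

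\emph{Step 4: residuals.} Suppose that $mh>4$. Take the positive or negative part of any coordinate of $f_w-\bar f^k_w$. The indicators of its upper level sets belong to $\mathcal F$, whichever tree is used. Integrate Lemma \ref{lem:prem} over the levels $0\le t\le Ch^s$ and use \eqref{resid}. This gives
\[
\|(\hat P_{b(k)}-P_{b(k)})(f_w-\bar f^k_w)\|
\le C\zeta h^se_k(w)+\tO\Big(\frac{h^s}{\zeta m}\Big)
=C\zeta h^se_k(w)+\tO(\zeta h^{s+1}).
\]
If $mh\le4$, the last bound holds with $\zeta=1$ directly from \eqref{resid}. Average over $k$ and combine \eqref{coarse}, \eqref{noise}, \eqref{split} and \eqref{balance}. The result is
\[
\max_{w\in W}\|\hat F(w)-P_Df_w\|=\tO(r).
\]
The measure $P_D$ is feasible in Step 5 of the algorithm. By \eqref{net}, it follows that $\|(\tilde P-P_D)f_w\|=\tO(r)$ uniformly on $\mathbb S$. By positive homogeneity, the same holds uniformly on any fixed bounded subset of $\R^{p+1}$.

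\emph{Step 5: the minimizer.} Every minimizer $\theta(P)$ lies in the ball $\Theta=\{\theta:\|\theta\|^2\le2V(0)/\lambda\}$, on which $|\xb^T\theta|\le U$ for a constant $U$. The function $V^{(s+1)}$ has bounded variation on $[-U,U]$. Taylor's formula therefore gives
\[
V'(u)=\int(u-t)_+^s\,d\Gamma(t),\qquad|u|\le U,
\]
for a finite signed measure $\Gamma$ of bounded support. Here the polynomial part is represented by $s+1$ atoms to the left of $-U$.

For each label $y$, the score $g_\theta$ is thus, up to sign, a $\Gamma$-integral of one block of $f_w$ at $w=y\theta-(t,0,\dots,0)^T$. Consequently $\sup_\Theta\|(\tilde P-P_D)g_\theta\|=\tO(r)$, so $L_{\tilde P}-L_{P_D}$ is $\tO(r)$-Lipschitz on $\Theta$. For any probability measures $P,P'$, strong convexity gives
\[
\lambda\|\theta(P)-\theta(P')\|^2\le(L_P-L_{P'})(\theta(P'))-(L_P-L_{P'})(\theta(P)).
\]
Hence $\tilde\theta$ is within $\tO(r)$ of the minimizer for the rounded data. Rounding changes the objective by $O(N^{-2})$ on $\Theta$. By the same inequality, it moves the minimizer by $O(1/N)=O(r)$. This proves the probability bound. The expectation bound follows because $\Theta$ is bounded.
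\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:info}]
Let $X_1,\dots,X_m$ be independent with law $P$, and let $Z\sim Q(\cdot\mid X)$. The symbol $\E$ refers to this law, which does not involve $v$. Put
\[
U_i=(Z,X_1,\dots,X_{i-1}),\qquad A_{v,i}=\E\{\varphi_v(X_i)\mid U_i\},\qquad L_{v,i}=\prod_{k\le i}\{1+\varphi_v(X_k)\}.
\]

We first bound $S=\E_v\E A_{v,i}^2$. Let $g(x,u)=\E_v\{\varphi_v(x)A_{v,i}(u)\}$. Then $|g|\le1$ and $S=\E g(X_i,U_i)$. By Cauchy--Schwarz and the definition of $\kappa$,
\[
P\{g(\cdot,u)f\}\le\{\kappa\,Pf^2\;\E_vA_{v,i}(u)^2\}^{1/2}\quad\text{for all }f .
\]
Hence $Pg(\cdot,u)^2\le\kappa\E_vA_{v,i}(u)^2$. Generate $U_i'$ in the same way as $U_i$, but with $X_i$ replaced by an independent copy. Then $U_i'$ has the law of $U_i$ and is independent of $X_i$. Privacy, applied to the $[0,1]$-valued function $|g|$, gives
\[
S\le e^2\E|g(X_i,U_i')|+\delta'\le e^2\sqrt{\kappa S}+\delta'.
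\]
It follows that
\begin{equation}\label{Sbound}
\E_v\E A_{v,i}^2\le e^4\kappa+2\delta'.
\end{equation}

Next, $(1+u)^{\pm\Lambda}\le1\pm\Lambda u+C\Lambda^2u^2$ for $|u|\le1/\Lambda$. Thus $\E L_{v,i}^{\pm\Lambda}\le\exp(Cm\Lambda^2P\varphi_v^2)\le e^C$, and
\begin{equation}\label{tails}
\E\big(L_{v,i}^2\ind\{L_{v,i}>2\}\big)+\E(L_{v,i}^{-1}-2)_+\le C2^{-\Lambda}.
\end{equation}

The likelihood ratio of the message is $Y_v=\E(L_{v,m}\mid Z)$. Telescoping the product gives $Y_v-1=\sum_i\E(L_{v,i-1}A_{v,i}\mid Z)$. Since $|A_{v,i}|\le1$, Jensen's inequality and \eqref{tails} yield
\[
\E(Y_v-1)^2\le m\sum_i\E(L_{v,i-1}^2A_{v,i}^2)\le m\sum_i\big(4\E A_{v,i}^2+C2^{-\Lambda}\big).
\]
Finally, $\E Y_v=1$, so the divergence satisfies
\[
\E\log\frac1{Y_v}\le\E\frac{(Y_v-1)^2}{Y_v}\le4\E(Y_v-1)^2+2\E(Y_v^{-1}-2)_+ .
\]
The last term is at most $C2^{-\Lambda}$ by Jensen's inequality and \eqref{tails}. Average over $v$ and apply \eqref{Sbound}.
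\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:low}]
Write $R$ for the supremum risk of the protocol. Steps 1--6 treat $p>2s+1$, so that $p\ge2$. Step 7 treats $p\le2s+1$.

For $p>2s+1$, fix $\tau$ and suppose that the assertion fails. Then $R=o(r/\log N)$ along a sequence of admissible parameters and protocols with $N\to\infty$. Limits below are taken along this sequence, and constants other than $\lambda_0$ may depend on $\tau$.

\emph{Step 1: replication and scales.} Divide the positions of each batch into $m$ groups of size at most $\lceil n/m\rceil\le2/\epsilon$. Fill each group with copies of one independent draw. There are $M=Bm$ draws, each of weight at most $2/M$ in $P_D$. When $\epsilon=1$ there is no replication. By group privacy, each message is $(2,\delta')$-private in the $m$ draws of its batch, with $\delta'=15\delta/\epsilon$. Note that $Bm^2\delta'\le60/B$.

Let $\Lambda=3\log N$. For a small constant $c_2\in(0,1)$, define $h$, $\alpha$ and $\xi$ by
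\[
Bm^2h^p\min(h,1/m)=\Lambda,\qquad
\alpha=\frac{c_2}\Lambda\min\{1,(mh)^{-1/2}\},\qquad
\xi=\alpha h^{s+1}.
\]
Since $h\ge h_*$, \eqref{balance} gives $\xi\ge c_2r/\Lambda$, and so $R=o(\xi)$. We also have
\begin{equation}\label{scales}
h\to0,\qquad Mh^2\ge\Lambda,\qquad\frac{\alpha^2hM}\Lambda\to\infty,\qquad\frac{M\xi}\Lambda\to\infty .
\end{equation}
The first two relations follow from $Bh^{p+1}\le\Lambda\le Mh^p$. For the third, write $\alpha^2hM=c_2^2\Lambda^{-2}B\min(mh,1)$. If $mh<1$, then $(mh)^{p+1}=\Lambda m^{p-1}/B\ge1/B$. In all cases, therefore, $B\min(mh,1)\ge B^{2/3}\ge\log^4N$. The fourth relation follows from $Mr\ge M\nu=\sqrt B\ge\log^3N$.

\emph{Step 2: placing the minimizer.} For a function $\eta:\mathcal X\to[0,1]$, let $P_\eta$ have uniform $x$ and $\Pr(y=1\mid x)=\eta(x)$. Put
\[
\Psi_\eta(\theta)=P_\eta g_\theta+\lambda\theta,
\]
which is affine in $\eta$. Let $\theta^\circ=(0,2u_0,0,\dots,0)^T$, and let $\mathcal B$ be a small fixed ball around it. The map $\Psi_\eta$ is Lipschitz on $\mathcal B$, uniformly in $\eta$. For $s=0$, this holds because $x$ has a bounded density and the slope is bounded away from zero.

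For $\theta\in\mathcal B$ and $|x_1|$ small, both $V'(\xb^T\theta)$ and $V'(-\xb^T\theta)$ are at most $V'(0)/2<0$. Given a unit vector $d$, the labels $y=-\operatorname{sign}(\xb^Td)$ therefore give
\[
d^TP_\eta g_\theta=\E\big\{|\xb^Td|\,|V'(y\xb^T\theta)|\big\}\ge3c_0,
\]
where $c_0=c_0(V,p)>0$. Truncating $\eta$ to $[\underline\eta,1-\underline\eta]$, for a small constant $\underline\eta>0$, reduces this by at most $c_0$. Choose $\lambda_0$ with $\lambda_0\sup_{\mathcal B}\|\theta\|\le c_0$. The convex set $\{\Psi_\eta(\theta):\underline\eta\le\eta\le1-\underline\eta\}$ then has support function at least $c_0$ in every direction. It therefore contains the open ball of radius $c_0$ around zero, for every $\theta\in\mathcal B$. Fix $\eta_0$ in this range with $\Psi_{\eta_0}(\theta^\circ)=0$.

Let $v=(\omega,t)$ be uniform over unit vectors $\omega$ within $c_1$ of $(1,0,\dots,0)^T$ and numbers $t$ within $c_1$ of $1/2$. For $j=0,\dots,s+1$, define $\theta_j=\theta_j(v)$ by
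\[
\xb^T\theta_j=u_0+2u_0(\omega^Tx-t-jh).
\]
Then $\|\theta_j-\theta^\circ\|+\|\Psi_{\eta_0}(\theta_j)\|\le C(c_1+h)$.

Call the first $\lfloor B/2\rfloor$ batches \emph{early} and the others \emph{late}, and put $\varpi=\lfloor B/2\rfloor/B\in[1/3,1/2]$. Take $c_1$ to be a sufficiently small multiple of $\tau$. By the ball property, for each $j$ there is a function $\eta_j'$ such that $\eta^{(j)}=(1-\tau/2)\eta_0+(\tau/2)\eta_j'$ satisfies
\[
\Psi_j(\theta_j)=0,\qquad\text{where }\ \Psi_j=\varpi\Psi_{\eta_0}+(1-\varpi)\Psi_{\eta^{(j)}} .
\]

\emph{Step 3: a hidden perturbation.} On $[-1,1]$, subtract from $u_+^s$ its $L^2$ projection onto the polynomials of degree at most $s+p$. Rescale the difference to have supremum norm one, extend it by zero, and call it $\psi$. Then $\psi$ has vanishing moments up to order $s+p$, and $\int\psi(u)u_+^s\,du>0$. Let
\[
\psi_v(x)=\psi\{(\omega^Tx-t)/h\},\qquad\eta_v=\eta_0+\alpha\psi_v .
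\]
The early draws come from $P_{\eta_0}$ under hypothesis $\iota=0$, and from $P_{\eta_v}$ under hypothesis $\iota=1$. If $\epsilon=1$ and the late draws come from any $P_{\eta^{(j)}}$, both streams belong to $\mathcal S_\tau$ for large $N$.

For $F\in L^2(\R^p)$ supported on $\mathcal X$, the Fourier slice theorem and Plancherel's identity give
\begin{align*}
\int_{S^{p-1}}\int_\R\Big(\int F\psi_v\,dx\Big)^2dt\,d\omega
&=Ch^2\int_{S^{p-1}}\int_\R|\hat F(u\omega)|^2|\hat\psi(hu)|^2\,du\,d\omega\\
&\le Ch^{p+1}\|F\|_2^2 .
\end{align*}
The inequality uses $|\hat\psi(u)|^2\le C|u|^{p-1}$ and polar coordinates.

Apply Lemma \ref{lem:info} with $P=P_{\eta_0}$ and $\varphi_v(x,y)=y\alpha\psi_v(x)/P(y\mid x)$. We have $P\varphi_v=0$, $\|\varphi_v\|_\infty\le C\alpha$ and $P\varphi_v^2\le C\alpha^2h$, so the moment conditions hold for small $c_2$. Taking $F=f(\cdot,1)-f(\cdot,-1)$ in the last display gives $\kappa=C\alpha^2h^{p+1}$.

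Let $\mathbb Q_0$ and $\mathbb Q_v$ be the two laws of the seed and the early messages. In the chain rule for $\KL(\mathbb Q_0\|\mathbb Q_v)$, the history has law $\mathbb Q_0$, which does not depend on $v$. We may therefore apply the lemma conditionally on each history. This gives
\[
\E_v\KL(\mathbb Q_0\|\mathbb Q_v)\le CBm^2(\alpha^2h^{p+1}+\delta'+2^{-\Lambda})\le C(\Lambda^{-1}+B^{-1})\to0 .
\]
For each member of the sequence, fix a value of $v$ whose divergence is at most this average. By Pinsker's inequality, the total variation distance between $\mathbb Q_0$ and $\mathbb Q_v$ tends to zero. We now construct a test that distinguishes them.

\emph{Step 4: the signal.} The perturbation changes the mean score by
\[
G(\theta)=(P_{\eta_v}-P_{\eta_0})g_\theta=\alpha\,\E\big[\psi_v(x)\,\xb\,\{V'(\xb^T\theta)+V'(-\xb^T\theta)\}\big].
\]
Suppose that $\|\theta-\theta_j\|\le\rho\le h$. On the support of $\psi_v$, the quantity $u=\xb^T\theta-u_0$ is $O(h)$. By Condition \ref{c1}, the expression in braces equals
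\[
\Pi(u)+\frac\Delta{s!}u_+^s+O(h^{s+1})
\]
for a fixed polynomial $\Pi$ of degree at most $s$.

The remainder contributes $O(\alpha h^{s+2})$ to $G$. The integral of $\xb\,\Pi(u)$ over the slice $\{x\in\mathcal X:\omega^Tx=t'\}$ is smooth in $t'$ near $1/2$, with uniformly bounded derivatives. By the vanishing moments of $\psi$, the polynomial also contributes $O(\alpha h^{s+2})$. Replacing $\theta$ by $\theta_j$ in $u_+^s$ costs $O(\alpha h^s\rho)$. For $s=0$, this is because the two indicators differ on a set of volume $O(\rho)$. Hence
\begin{equation}\label{signal}
G(\theta)=G_j+O\{\xi(h+\rho/h)\},\qquad
G_j=\frac{\alpha\Delta(2u_0)^s}{s!}\,\E\big[\psi_v(x)\,\xb\,(\omega^Tx-t-jh)_+^s\big].
\end{equation}
For $j\ge1$ the integrand vanishes, so $G_j=0$. For $j=0$ we have $\|G_0\|\le C\xi$. Let a superscript $0$ denote the intercept coordinate. The density of $\omega^Tx$ is positive and Lipschitz near $1/2$, and $\int\psi(u)u_+^s\,du>0$. Therefore $|G_0^0|\ge c_3\xi$ for some $c_3>0$ and all large $N$.

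\emph{Step 5: reading the score from the output.} The tester sees the seed and the early messages. For each $j$, it draws late batches from $P_{\eta^{(j)}}$, completes the protocol and obtains an output $\tilde\theta_j$. Let $\hat\theta_j$ be the pooled estimator for that stream. Each completion is, marginally, a run of the protocol on a stream chosen in advance. Thus $\|\tilde\theta_j-\hat\theta_j\|=o_p(\xi)$ under both hypotheses.

The penalized empirical score of stream $j$ is
\[
U_j(\theta)=\Psi_j(\theta)+\iota\varpi G(\theta)+\Xi(\theta)+\Xi_j(\theta),
\]
where $\Xi$ and $\Xi_j$ are the centered contributions of the early and late draws. The tester knows $\Psi_j$ and $\Xi_j$. We have $\|U_j(\theta_j)\|\le C\xi+O_p(M^{-1/2})$. By strong convexity, with probability tending to one,
\[
\|\hat\theta_j-\theta_j\|\le\rho:=C\xi+\Lambda^{1/4}M^{-1/2}.
\]
Here $\rho=o(h)$, by \eqref{scales} and $\xi\le h/\Lambda$.

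If $s\ge1$, then $g_\theta$ is Lipschitz in $\theta$. If $s=0$, it is a Lipschitz function plus a bounded multiple of a halfspace indicator, for each label. In both cases, the coordinates of $\{g_\theta-g_{\theta_j}:\|\theta-\theta_j\|\le\rho\}$ are covered by $M^{O(1)}$ bounded brackets of $L^1$-size $1/M$. The endpoints of these brackets have $L^2$-norm $O(\varsigma)$, where $\varsigma=\rho$ if $s\ge1$ and $\varsigma=\sqrt\rho$ if $s=0$. Bernstein's inequality and a union bound give
\[
\sup_{\|\theta-\theta_j\|\le\rho}\|(\Xi+\Xi_j)(\theta)-(\Xi+\Xi_j)(\theta_j)\|
=O_p\big(\varsigma\sqrt{\Lambda/M}+\Lambda/M\big)=o_p(\xi).
\]
The last equality follows from \eqref{scales}. Indeed, $\Lambda/M=o(\xi)$. For $s\ge1$, $\rho\sqrt{\Lambda/M}\le o(\xi)+\Lambda/M$. For $s=0$, $\sqrt{\rho\Lambda/M}\le\sqrt{h\Lambda/M}=o(\alpha h)$.

If $s\ge1$, then $U_j(\hat\theta_j)=0$. If $s=0$, then $U_j(\hat\theta_j)$ differs from the zero subgradient only through the draws that lie on the kink. Almost surely no hyperplane in $\R^p$ contains more than $p$ draws, so this difference is $O(1/M)=o(\xi)$. Combining these facts with \eqref{signal} and the Lipschitz property of $\Psi_j$, we find that the observable vector
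\[
T_j=-\Psi_j(\tilde\theta_j)-\Xi_j(\theta_j)
\]
satisfies $T_j=\iota\varpi G_j+\Xi(\theta_j)+o_p(\xi)$.

\emph{Step 6: cancelling the sampling noise.} The process $\Xi$ is the same in all the completions. Put $b_j=(-1)^j\binom{s+1}j$. Then
\[
\sum_{j=0}^{s+1}b_jT_j^0=\iota\varpi G_0^0+\sum_{j=0}^{s+1}b_j\Xi^0(\theta_j)+o_p(\xi).
\]
The sum on the right is a centered weighted sum, over the early draws, of $\sum_jb_j\,yV'(y\xb^T\theta_j)$. This is a finite difference of $V'$ of order $s+1$ and step $2u_0h$. It is $O(h^s)$ when $y\xb^T\theta_0$ is within $O(h)$ of $u_0$, an event of probability $O(h)$. Otherwise it is $O(h^{s+1})$. The variance of the weighted sum is therefore $O(h^{2s+1}/M)$, which is $o(\xi^2)$ by \eqref{scales}.

The test that rejects $\iota=0$ when $|\sum_jb_jT_j^0|>c_3\xi/6$ thus has both error probabilities tending to zero. This contradicts Step 3, and proves both assertions for $p>2s+1$.

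\emph{Step 7: the case $p\le2s+1$.} We reduce to private summation. Its $\sqrt B$ lower bound is known \citep{chan}, and we include a short proof. Set every $x$ to zero. In each of $\lfloor c_4B\rfloor$ batches, give $k=\lfloor1/\epsilon\rfloor\le n$ records a common label $Y_b$, where the $Y_b$ are independent uniform signs. Fix the other labels so that their sum is $0$ or $1$.

The mean label $\bar y$ satisfies $|\bar y|\le c_4+1/N$. By strong convexity, the pooled intercept $u$ satisfies $|u|\le|V'(0)\bar y|/\lambda$. For small $c_4$, the first-order condition reads
\[
\bar y=\frac{V'(-u)-V'(u)-2\lambda u}{V'(u)+V'(-u)},
\]
and the right side is Lipschitz on a fixed interval containing all possible values of $u$. Project the estimated intercept onto that interval and apply this map. We obtain an estimator $\hat S$ of $S=\sum_bY_b$ with $\E|\hat S-S|\le CNR/k$.

Given the transcript, the $Y_b$ are independent, because the likelihood factorizes over the batches. Let $(Y_b')$ be a conditionally independent copy, with sum $S'$, and let $H=\#\{b:Y_b\ne Y_b'\}$. The differences $Y_b-Y_b'$ are conditionally independent and symmetric. Khintchine's inequality gives
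\[
2\E|\hat S-S|\ge\E|S-S'|\ge c\,\E\sqrt H\ge c\,\E H/\sqrt B .
\]
The transcript is $(1,ek\delta)$-private in $Y_b$, and $Y_b'$ is generated from the transcript. Hence $\Pr(Y_b'\ne Y_b)\ge(1-ek\delta)/(1+e)\ge c$. It follows that $\E H\ge cB$ and $R\ge ck\sqrt B/N\ge c\nu$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Here $m\asymp n\asymp N^{1-\gamma}$. If $p\le2s+1$, then $\sqrt N\,r\asymp N^{-(1-\gamma)/2}$. Otherwise, with $\gamma_*=(2s+1)/p$,
\[
\sqrt N\,r\asymp\min\Big\{N^{\frac{s+1}{p+1}(\gamma-\gamma_1)},\ N^{\frac12(\gamma-\gamma_*)}\Big\},
\qquad\gamma_1=1-\frac{p-2s-1}{2s+2}.
\]
Since $p\ge2s+2$, we have $\gamma_1\le\gamma_*$. Thus $\sqrt N\,r$ decays polynomially if $\gamma<\gamma_*$ and grows polynomially if $\gamma>\gamma_*$. Part (i) follows from Theorem \ref{th:up} and Slutsky's lemma.

For (ii), an $(\epsilon,\delta)$-private protocol is also $(1,\delta)$-private. Theorem \ref{th:low} therefore gives $\sqrt N\sup_{\mathcal S_\tau}\E\|\tilde\theta-\hat\theta\|\to\infty$. Choose subgradients of the loss so that the penalized population score vanishes at $\theta^*$. The empirical score at $\theta^*$ is then an average of $N$ bounded independent vectors and has mean zero. Strong convexity gives $\E\|\hat\theta-\theta^*\|\le CN^{-1/2}$, and the triangle inequality completes the proof.
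\end{proof}

\end{document}
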